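# Strictly Low Rank Least Squares — A Globally $\Theta(\frac{\log^2 n}{t^2})$ Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank-regularized least squares when the gradient may be evaluated only at matrices of low rank. We propose a randomized momentum method that comes within $O(L\|X^*\|_F^2\log^2 n/t^2)$ of the *global* minimum after $t$ evaluations. The bound needs no spectral gap, condition number or good initialization, and its constant does not depend on the rank. The method maintains a dual certificate whose rank can only shrink and whose duality gap contracts geometrically. We also show that the rate is optimal up to a constant factor, logarithm included, and that no deterministic method attains it.

## 1 Introduction

Penalizing the rank is the most direct way to obtain a low rank model. We consider
$$\min_{X\in\mathbb R^{n\times k}} F(X)=g(X)+\lambda\operatorname{rank}(X),\qquad g(X)=\|Y-DX\|_F^2, \tag{1}$$
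with $\lambda>0$ and arbitrary $D\in\mathbb R^{d\times n}$, $Y\in\mathbb R^{d\times k}$. This is the rank selection criterion of multivariate regression [3]. Its closed-form solution requires a factorization of $D$, which first-order methods aim to avoid.

Zhang and Liu [20], following Yang and Yu's work on sparse vectors [19], propose momentum methods for (1) that keep every iterate strictly low rank. They state an $O(1/t^2)$ rate that starts at an unspecified iteration and is measured against the method's own limit point. We ask what strict low rank costs when the error is counted from the first iteration and against the global minimum. We do not rely on their analysis, which uses that rank truncation never increases the distance to a low rank matrix. Truncating $\operatorname{diag}(1,2)$ increases its distance to $\operatorname{diag}(1,0)$ from $2$ to $\sqrt5$.

Local rates are known for factored formulations [6, 11]. The closest global results treat (1) as a generalized eigenproblem. Ge et al. [8] need a spectral gap. Allen-Zhu and Li [1] remove it, as Musco and Musco [13] did for the ordinary eigenproblem. For error $\varepsilon$ at rank $r$, their bound is $\tilde O\big(r\sqrt{\operatorname{cond}(D^TD)\|DX^*\|_F^2/\varepsilon}\big)$ matrix-vector products. This is infinite when $n>d$. Adding a ridge of size $\varepsilon/\|X^*\|_F^2$ makes it of order $1/\varepsilon$, which is a $1/t$ rate. Our contributions are as follows:

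- We give a strictly low rank method for (1) with global error $O(L\|X^*\|_F^2\log^2n/t^2)$. Under a hard rank constraint, one more logarithmic factor in the number of queries suffices.
- After a random initialization, the method runs in rounds. Its working rank and its regularized objective never increase, and each round reduces a computable duality gap by the factor $3/5$.
- We prove a matching lower bound by adapting the argument of Simchowitz, El Alaoui and Recht [18]. Compared with Nesterov's bound for convex problems [15], strict low rank costs randomization and exactly a factor $\log n$ in the number of iterations.

## 2 Algorithms and Convergence Analysis

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $S_+$ for the positive part of a symmetric matrix, and $S^\dagger$ for its pseudoinverse. The operator $\mathcal T_\theta$ sets all singular values that are at most $\theta$ to zero. Let $L\ge2\|D\|^2$, $\ell=L/2$, $H=D^TD$ and $H_\alpha=H+\alpha I$.

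Fix $1\le r\le\min(n,k)$. A *rank-$r$ method* knows $n,k,\lambda,L$ and a starting point $X^0$. It queries $g$ and $\nabla g$ at adaptively chosen matrices of rank at most $r$, and returns a matrix $\hat X$ of rank at most $r$. We count queries and assume exact arithmetic. The query at $0$ reveals $D^TY$. After that, one query yields $HW$ for any $W$ with at most $r$ columns.

Our only assumption is that $F$ has a minimizer $X^*$ with
$$\operatorname{rank}(X^*)+\operatorname{rank}(X^0)\le r. \tag{2}$$
For $X^0=0$, this says that the rank budget can hold a solution.

Given $\mu>0$ and $\delta\in(0,\frac12]$, set
$$B=D^TY+\mu X^0,\quad \nu=\tfrac\mu3,\quad \beta=\ell+\mu,\quad \kappa=\tfrac\beta\nu,\quad m=\lceil\sqrt{3\kappa}\rceil,\quad s=\lceil3\log_2\tfrac{2n\kappa}\delta\rceil,$$
$$f_\alpha(X)=\operatorname{tr}(X^TH_\alpha X)-2\langle B,X\rangle+\lambda\operatorname{rank}(X).$$
Then $f_\mu(X)$ equals $F(X)+\mu\|X-X^0\|_F^2$ up to an additive constant. Let $\rho_1(\alpha)\ge\rho_2(\alpha)\ge\dots$ be the eigenvalues of $B^TH_\alpha^{-1}B$. They are non-increasing in $\alpha$.

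### 2.1 Randomized Momentum Iteration for an Initial Certificate

We begin with the spectral structure of the problem. Part (b) is the classical reduced-rank solution, restricted to a subspace.

**Lemma 2.1.** (a) $H-BB^T/\lambda$ has at most $r$ negative eigenvalues.

(b) Let $H_\alpha\succ0$, let $A$ be a basis of a subspace $\mathcal A\subseteq\mathbb R^n$ with $A^TH_\alpha A=I$, and put $M_{\mathcal A}=B^TAA^TB$. Then
$$v^TM_{\mathcal A}v=\max_{a\in\mathcal A}\,(2a^TBv-a^TH_\alpha a).$$
Among matrices with columns in $\mathcal A$, the function $f_\alpha$ is minimized by $X_{\mathcal A}=A\,\mathcal T_{\sqrt\lambda}(A^TB)$, with value $-\operatorname{tr}(M_{\mathcal A}-\lambda I)_+$. In particular, $\min f_\alpha=-\sum_i(\rho_i(\alpha)-\lambda)_+$.

(c) If $0<\alpha<\alpha'$, then $\rho_1(\alpha)-\rho_1(\alpha')\ge(\alpha'-\alpha)\|B\|^2/(\ell+\alpha')^2$.

Unless stated otherwise, $M_{\mathcal A}$ and $X_{\mathcal A}$ refer to $\alpha=\mu$. For $a\in\mathbb R^n$ and $v\in\mathbb R^k$, let
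$$q(a,v)=a^TH_\mu a-2a^TBv+\lambda|v|^2.$$

**Definition 2.2.** A *certificate* is a pair $(\Lambda,E)$, with $\Lambda\succeq0$ of size $k\times k$ and $E\in\mathbb R^{n\times k}$, such that
$$q(a,v)+v^T\Lambda v\ge\nu|a-Ev|^2\qquad\text{for all }a,v. \tag{3}$$

Minimizing over $a$ gives $\Lambda\succeq B^TH_\mu^{-1}B-\lambda I$. Hence
$$\min f_\mu\ge-\operatorname{tr}\Lambda. \tag{4}$$
The right side of (3) keeps our subproblems well conditioned. Its center $Ev$ moves from round to round, as in an estimate sequence [15], so the margin $\nu$ is never used up.

All linear systems are treated by one momentum iteration, a Chebyshev scheme from [2] (see also [14]). A *sweep* for $Tw=b$ starts from $w^{-1}=w^0$ and returns $w^m$, where
$$w^{i+1}=w^i+\frac{2i-1}{2i+3}(w^i-w^{i-1})+\frac{4(2i+1)}{(2i+3)\beta}(b-Tw^i). \tag{5}$$

**Lemma 2.3.** If $Tw^*=b$, then $w^m-w^*=\psi(T)(w^0-w^*)$ for a polynomial $\psi$ satisfying
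$$|\psi(x)|\le1\ \text{ and }\ x\psi(x)^2\le\frac\nu{12}\ \text{ on }[0,\beta],\qquad \psi(x)\ge1+\frac{2|x|}\nu\ \text{ for }x\le0.$$

Algorithm 1 applies a randomized range finder [10] to $H-BB^T/\lambda$. Matrices of this form also underlie inverse-free eigensolvers [9].

> **Algorithm 1: Initial Certificate**
>
> 1. Draw $\Omega\in\mathbb R^{n\times r}$ with independent $N(0,1)$ entries.
> 2. Run $s$ consecutive sweeps for $(H-BB^T/\lambda)W=0$ from $\Omega$. Let $Q$ have $r$ orthonormal columns whose span contains the columns of the result.
> 3. Run $s$ consecutive sweeps for $H_\nu W=Q$ from $0$, and call the result $W$.
> 4. Return $\Lambda^0=2\beta B^TWW^TB$ and $E^0=0$.

**Lemma 2.4.** With probability at least $1-\delta$, $(\Lambda^0,E^0)$ is a certificate. Moreover, $\operatorname{rank}\Lambda^0\le r$ and $\operatorname{tr}\Lambda^0\le8r\kappa\|B\|^2/\nu$.

### 2.2 Monotone Accelerated Method with Shrinking Rank

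Let $(\Lambda,E)$ be a certificate, and write $\Lambda=\sum_{i=1}^p\gamma_iu_iu_i^T$ with $\gamma_i>0$ and orthonormal $u_i$. Define
$$R=B-H_\mu E,\qquad C=\lambda I+\Lambda+E^TH_\mu E-E^TB-B^TE,\qquad N=\begin{pmatrix}H_{2\nu}&-R\\-R^T&C\end{pmatrix}.$$
For $\xi=(w,v)$ we have
$$q(w+Ev,v)+v^T\Lambda v=\xi^TN\xi+\nu|w|^2, \tag{6}$$
so (3) says that $N\succeq0$. Each eigenvector of $\Lambda$ therefore gives a convex function
$$\varphi_i(w,v)=\xi^TN\xi+\nu|w|^2+\gamma_i|v-u_i|^2.$$
For fixed $w$, it is minimized by $v_i(w)=(C+\gamma_iI)^{-1}(R^Tw+\gamma_iu_i)$. The remaining optimality condition is $T_iw=b_i$, where
$$T_i=H_\mu-R(C+\gamma_iI)^{-1}R^T,\qquad b_i=\gamma_iR(C+\gamma_iI)^{-1}u_i.$$

> **Algorithm 2: Monotone Accelerated Method with Shrinking Rank**
>
> **Input:** $(\Lambda^0,E^0)$ from Algorithm 1, and $Z^0=0$.
>
> **For** $j=0,1,\dots$, with $(\Lambda,E)=(\Lambda^j,E^j)$:
>
> 1. For all $i\le p$ in parallel, run two consecutive sweeps for $T_iw=b_i$ from $0$. Call the result $w_i$, and put $v_i=v_i(w_i)$.
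> 2. Let $\Xi$ have columns $\xi_i=(w_i,v_i)$, and split $N\Xi$ into its upper block $G_w$ and lower block $G_v$. Put $\Pi=\Xi^TN\Xi+G_w^TG_w/\nu$ and $S=G_v\Pi^\dagger G_v^T$.
> 3. Set $\Lambda^{j+1}=(\Lambda-S)_+$ and $E^{j+1}=E-G_w\Pi^\dagger G_v^T/\nu$.
> 4. Let $\mathcal A=\operatorname{span}\{w_i+Ev_i\}$. Let $Z^{j+1}$ be whichever of $Z^j$ and $X_{\mathcal A}$ has the smaller value of $f_\mu$.

We store $HE^j$ along with $E^j$. A round then takes $2m+2$ queries of rank at most $p$: $2m$ for the sweeps, one for the vectors $Hw_i$, and one for $HG_w$. If $\Lambda^j=0$, a round changes nothing. If Algorithm 1 has failed and a step is undefined or exceeds the rank budget, we return $0$.

The matrix $S$ is a Nyström-type lower estimate, so subtracting it preserves the certificate.

**Lemma 2.5.** If $(\Lambda^j,E^j)$ is a certificate, so is $(\Lambda^{j+1},E^{j+1})$, and $\operatorname{rank}\Lambda^{j+1}\le\operatorname{rank}\Lambda^j$.

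To measure progress with no loss in $r$, we use a trace inequality from quantum hypothesis testing. Its left half goes back to Nussbaum and Szkoła [16], and its right half is the harmonic-mean bound of Cheng and Liu [4]. We include a short proof.

**Lemma 2.6.** For $\Lambda$ as above and any $S\succeq0$, let $\operatorname{hm}(\Lambda,S)=\sum_i\min_v\,(v^TSv+\gamma_i|v-u_i|^2)$. Then
$$\operatorname{hm}(\Lambda,S)\le\operatorname{tr}\Lambda-\operatorname{tr}(\Lambda-S)_+\le2\operatorname{hm}(\Lambda,S).$$

**Theorem 2.7.** With probability at least $1-\delta$, the sequences $\operatorname{rank}\Lambda^j$ and $f_\mu(Z^j)$ are non-increasing, and for all $j\ge0$,
$$f_\mu(Z^j)-\min f_\mu\le f_\mu(Z^j)+\operatorname{tr}\Lambda^j\le\Big(\frac35\Big)^j\,\frac{8r\kappa\|B\|^2}{\nu}.$$

Choosing $\mu$ according to the query budget gives our main result.

**Theorem 2.8.** There is an absolute constant $C_1$ with the following property. For every $t\ge1$ and $\delta\in(0,\frac12]$, there is a rank-$r$ method making at most $t$ queries such that, under (2), with probability at least $1-\delta$,
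$$F(\hat X)-F(X)\le\frac{C_1L\log^2(n/\delta)}{t^2}\Big(\|X-X^0\|_F^2+\delta\|X^0\|_F^2\Big)\qquad\text{for all }X\in\mathbb R^{n\times k}.$$
In particular, $X^0=0$ gives $F(\hat X)-\min F\le C_1L\|X^*\|_F^2\log^2(n/\delta)/t^2$.

A search over $\lambda$ handles the rank-constrained problem, without assumption (2).

**Corollary 2.9.** For any $D,Y,r$ and $0<\mu\le\ell$, there is a rank-$r$ method making $O(\sqrt\kappa\,\log(n\kappa/\delta)\log(r\kappa))$ queries such that, with probability at least $1-\delta$,
$$g(\hat X)\le g(X)+3\mu\|X\|_F^2\qquad\text{for all }X\text{ of rank at most }r.$$

We do not know whether the extra logarithm in Corollary 2.9 is necessary.

### 2.3 Optimality of the Rate

Theorem 2.8 cannot be improved, even if the solution has rank one and the queries may have polynomially large rank.

**Theorem 2.10.** Let $k=n$ and $X^0=0$. There are absolute constants $c_0>0$ and $n_0$ such that the following hold.

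(a) Let $n\ge n_0$, $r\le n^{1/3}$ and $\log n\le t\le n^{1/10}$. For every randomized rank-$r$ method making $t$ queries, there is an instance of (1) with a rank-one minimizer $X^*$ on which, with probability at least $\frac12$,
$$F(\hat X)-F(X^*)\ge c_0\,\frac{L\|X^*\|_F^2\log^2n}{t^2}.$$

(b) Let $(t+1)r<n$. For every deterministic rank-$r$ method making $t$ queries, there is an instance with a rank-one minimizer $X^*$ on which $F(\hat X)-F(X^*)\ge c_0L\|X^*\|_F^2$.

The proofs are in the Appendix.

## A Proofs for Subsection 2.1

**Proof of Lemma 2.1.** (a) Let $P_D$ be the projector onto the range of $D$. Every $Z$ with columns in that range equals $DX$ for some $X$ of the same rank. So, up to a constant, (1) is the minimization of $\|P_DY-Z\|_F^2+\lambda\operatorname{rank}Z$.

Let $p$ be the number of singular values of $P_DY$ above $\sqrt\lambda$. By the Eckart–Young theorem, $p\le\operatorname{rank}X^*$. Suppose that $Da$ is orthogonal to the corresponding $p$ left singular vectors and that $(X^0)^Ta=0$. Then
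$$|B^Ta|^2=|(P_DY)^TDa|^2\le\lambda a^THa.$$
By (2), these $a$ form a subspace of codimension at most $r$.

(b) The formula for $v^TM_{\mathcal A}v$ follows by writing $a=Ac$. Also,
$$f_\alpha(AZ)=\|Z-A^TB\|_F^2-\|A^TB\|_F^2+\lambda\operatorname{rank}Z,$$
and the Eckart–Young theorem gives the minimizer and its value. For $\mathcal A=\mathbb R^n$ we have $AA^T=H_\alpha^{-1}$.

(c) Since $H_{\alpha'}\succeq(1+\frac{\alpha'-\alpha}{\ell+\alpha})H_\alpha$, we have $\rho_1(\alpha)-\rho_1(\alpha')\ge\frac{\alpha'-\alpha}{\ell+\alpha}\rho_1(\alpha')$. Now use $\rho_1(\alpha')\ge\|B\|^2/(\ell+\alpha')$. ∎

**Proof of Lemma 2.3.** For $x=\beta\sin^2\theta$, put
$$\psi_i(x)=\frac{\sin((2i+1)\theta)}{(2i+1)\sin\theta}.$$
Then $\psi_{-1}=\psi_0=1$ and
$$(2i+3)\psi_{i+1}=(2-4x/\beta)(2i+1)\psi_i-(2i-1)\psi_{i-1}.$$
This is the recurrence for the error in (5), so $\psi=\psi_m$. On $[0,\beta]$ we get $|\psi|\le1$ and $x\psi^2\le\beta/(2m+1)^2\le\nu/12$.

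All $m$ roots of $\psi$ are positive and $\psi(0)=1$. Hence $\psi(x)\ge1+|\psi'(0)||x|$ for $x\le0$. Expanding at $\theta=0$ gives $|\psi'(0)|=((2m+1)^2-1)/(6\beta)\ge2/\nu$. ∎

**Proof of Lemma 2.4.** Let $T=H-BB^T/\lambda$. Take an orthonormal eigenbasis $[O_1\ O_2]$ of $T$, where $O_1$ belongs to the $r$ smallest eigenvalues, and put $\Omega_i=O_i^T\Omega$.

Each row of $\Omega_1^{-1}$ has norm distributed as $1/|N(0,1)|$. A union bound gives $\|\Omega_1^{-1}\|^2\le4r^3/\delta^2$ with probability at least $1-\delta/2$. Markov's inequality gives $\|\Omega_2\|^2\le2nr/\delta$ with probability at least $1-\delta/2$. So, with probability at least $1-\delta$,
$$\chi:=\|\Omega_1^{-1}\|\,\|\Omega_2\|\quad\text{satisfies}\quad\chi^2\le8n^5/\delta^3\le4^s/(2\kappa). \tag{7}$$

Let $x$ be a unit vector with $Q^Tx=0$, and put $x'=\psi(T)^sx$. Then $\Omega^Tx'=0$. By Lemma 2.1(a), the eigenvalues belonging to $O_2$ lie in $[0,\beta]$. Thus $|O_2^Tx'|\le1$, and therefore $|O_1^Tx'|\le\chi$.

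For an eigenvalue $\tau\le-\nu/2$, Lemma 2.3 gives $\psi(\tau)^{2s}\ge4^s|\tau|/\nu$. Together, these eigenvalues contribute at least $-\nu\chi^24^{-s}\ge-\nu/2$ to $x^TTx$. The other eigenvalues also contribute at least $-\nu/2$. Hence
$$x^TH_\nu x\ge|B^Tx|^2/\lambda\qquad\text{whenever }Q^Tx=0. \tag{8}$$

Now fix $v$, put $y=Bv$, and write $H_\nu^{-1}y=x+Qc$ with $Q^Tx=0$. Completing the square and using (8),
$$y^TH_\nu^{-1}y=2x^TBv-x^TH_\nu x+c^TQ^TH_\nu Qc\le\lambda|v|^2+\beta|c|^2.$$
Here $c=(H_\nu^{-1}Q)^Ty$. Since $\psi^2\le1/12$ on $[\nu,\beta]$, we have
$$\|H_\nu^{-1}Q-W\|^2\le12^{-s}\nu^{-2}\le\nu/(2\beta^3).$$
It follows that $\beta|c|^2\le v^T\Lambda^0v+\nu|y|^2/\beta^2$. Since $H_\nu^{-1}-H_{2\nu}^{-1}\succeq(\nu/\beta^2)I$, we conclude that
$$v^TB^TH_{2\nu}^{-1}Bv\le\lambda|v|^2+v^T\Lambda^0v.$$
This is equivalent to (3) with $E=0$. The rank bound is immediate, and the trace bound follows from $\|W\|\le2/\nu$. ∎

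## B Proofs for Subsection 2.2

**Proof of Lemma 2.5.** Let $\xi=(w,v)$ and $c\in\mathbb R^p$. Since $N\succeq0$, we have $\xi^TN\xi\ge2\xi^TN\Xi c-c^T\Xi^TN\Xi c$. Add $\nu|w|^2$ and complete the square in $w$:
$$\xi^TN\xi+\nu|w|^2\ge\nu|w+G_wc/\nu|^2+2v^TG_vc-c^T\Pi c.$$
Take $w=a-Ev$ and $c=\Pi^\dagger G_v^Tv$. By (6),
$$q(a,v)+v^T\Lambda v\ge\nu|a-E^{j+1}v|^2+v^TSv.$$
Since $\Lambda^{j+1}\succeq\Lambda-S$, the new pair is a certificate. Since $S\succeq0$, the matrix $\Lambda-S$ has at most $p$ positive eigenvalues. ∎

**Proof of Lemma 2.6.** Let $P$ be the projector onto the positive eigenspace of $\Lambda-S$, and let $P^\perp=I-P$. The middle quantity in the lemma equals
$$\omega=\operatorname{tr}(SP)+\operatorname{tr}(\Lambda P^\perp).$$
Choosing $v=Pu_i$ in the $i$-th minimum proves $\operatorname{hm}(\Lambda,S)\le\omega$.

For the other inequality we use Parrott's theorem [17] in the following form. Let $K_1,K_2$ be linear contractions into $\mathbb R^k$, defined on two subspaces of $\mathbb R^k$, with $\langle K_1x,y\rangle=\langle x,K_2y\rangle$ on their domains. Then some matrix $K$ with $\|K\|\le1$ extends $K_1$ while $K^T$ extends $K_2$.

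Define
$$K_1\Lambda^{1/2}x=S^{1/2}x\quad(x\in\operatorname{ran}P),\qquad K_2S^{1/2}y=\Lambda^{1/2}y\quad(y\in\ker P).$$
For such $x,y$ we have $x^TSx\le x^T\Lambda x$, $y^T\Lambda y\le y^TSy$ and $x^TSy=x^T\Lambda y$. So both maps are well defined and the theorem applies. It gives a contraction $K$ with
$$K\Lambda^{1/2}P=S^{1/2}P,\qquad P^\perp S^{1/2}K=P^\perp\Lambda^{1/2}.$$
Splitting along $P$ and $P^\perp$, we obtain
$$\operatorname{tr}(S^{1/2}K\Lambda^{1/2})=\omega,\qquad\|K\Lambda^{1/2}\|_F^2\le\omega,\qquad\|S^{1/2}K\|_F^2\le\omega.$$

Let $v_i$ attain the $i$-th minimum, and put $V=\sum_iv_iu_i^T$. Then
$$\operatorname{hm}(\Lambda,S)=\|S^{1/2}V\|_F^2+\|(I-V)\Lambda^{1/2}\|_F^2.$$
By the Cauchy–Schwarz inequality,
$$\omega=\langle K\Lambda^{1/2},S^{1/2}V\rangle+\langle S^{1/2}K,(I-V)\Lambda^{1/2}\rangle\le\sqrt{2\omega\operatorname{hm}(\Lambda,S)}.\qquad∎$$

**Proof of Theorem 2.7.** We work on the event of Lemma 2.4. By Lemma 2.5, every $(\Lambda^j,E^j)$ is a certificate and the ranks do not increase. Step 4 makes $f_\mu(Z^j)$ non-increasing, and (4) gives the first inequality.

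Fix a round, and put $\phi=\sum_i\varphi_i(w_i,v_i)$. We show that $\phi$ bounds the decrease of $\operatorname{tr}\Lambda$ from below and the duality gap from above.

*Accuracy of the sweeps.* The matrix $T_i-\nu I$ is a Schur complement of $N+\operatorname{diag}(0,\gamma_iI)\succeq0$. Hence $\nu I\preceq T_i\preceq\beta I$. With $w^*=T_i^{-1}b_i$, we have $w_i-w^*=-\psi(T_i)^2w^*$. Lemma 2.3 gives $|T_iw_i-b_i|\le\nu|w^*|/12$ and $|w_i-w^*|\le|w^*|/12$. Therefore
$$|T_iw_i-b_i|\le\nu|w_i|/11. \tag{9}$$
This is a relative error condition of the kind used in [12].

*Dual progress.* If $\Pi c=0$, then $c^T\Xi^TN\Xi c=0$, so $N\Xi c=0$ and $G_vc=0$. Consequently,
$$v^TSv=\max_c\,(2v^TG_vc-c^T\Pi c).$$
Let $g_w,g_v$ be the $i$-th columns of $G_w,G_v$. The definition of $v_i$ gives
$$g_v=\gamma_i(u_i-v_i),\qquad g_w+\nu w_i=T_iw_i-b_i.$$
Taking $c$ to be the $i$-th coordinate vector,
$$v^TSv+\gamma_i|v-u_i|^2\ge2v^Tg_v-\xi_i^TN\xi_i-|g_w|^2/\nu+\gamma_i|v-u_i|^2.$$
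The right side is smallest at $v=v_i$. Since $v_i^Tg_v=\xi_i^TN\xi_i-w_i^Tg_w$, its value there is
$$\varphi_i(w_i,v_i)-|g_w+\nu w_i|^2/\nu\ge\tfrac{120}{121}\varphi_i(w_i,v_i),$$
where we used (9) and $\varphi_i(w_i,v_i)\ge\nu|w_i|^2$. Summing over $i$ and applying Lemma 2.6,
$$\operatorname{tr}\Lambda^j-\operatorname{tr}\Lambda^{j+1}\ge\operatorname{hm}(\Lambda,S)\ge\tfrac45\phi. \tag{10}$$

*Primal progress.* Put $S'=\lambda I+\Lambda-M_{\mathcal A}$. By Lemma 2.1(b) and (3),
$$v^TS'v=\min_{a\in\mathcal A}q(a,v)+v^T\Lambda v\ge0.$$
Since $w_i+Ev_i\in\mathcal A$, identity (6) gives $\operatorname{hm}(\Lambda,S')\le\phi$. Lemmas 2.1(b) and 2.6 now yield
$$f_\mu(X_{\mathcal A})+\operatorname{tr}\Lambda^j=\operatorname{tr}\Lambda-\operatorname{tr}(\Lambda-S')_+\le2\phi. \tag{11}$$

*Contraction.* Let $\Delta^j=f_\mu(Z^j)+\operatorname{tr}\Lambda^j$ and $\Delta'=f_\mu(Z^{j+1})+\operatorname{tr}\Lambda^j$. Step 4 and (11) give $\Delta'\le\min(\Delta^j,2\phi)$. By (10),
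$$\Delta^{j+1}\le\Delta'-\tfrac45\phi\le\tfrac35\Delta'\le\tfrac35\Delta^j.$$
Finally, $\Delta^0=\operatorname{tr}\Lambda^0$ is bounded in Lemma 2.4. ∎

**Proof of Theorem 2.8.** Put $\mu=C_0\ell\log^2(n/\delta)/t^2$ for a large absolute constant $C_0$. We first treat two extreme cases.

If $t>n$, the queries determine $H$ and $D^TY$, and we return a minimizer of least rank.

If $\mu\ge\ell$, we return one proximal gradient step,
$$\hat X=\mathcal T_{\sqrt{\lambda/\ell}}\big((I-H/\ell)X^0+D^TY/\ell\big).$$
It minimizes $g(X^0)+\langle\nabla g(X^0),X-X^0\rangle+\ell\|X-X^0\|_F^2+\lambda\operatorname{rank}X$. This function lies between $F(X)$ and $F(X)+\ell\|X-X^0\|_F^2$, which gives the bound. Since $\sigma_i(D^TY)\le\sqrt\ell\,\sigma_i(P_DY)$, at most $\operatorname{rank}X^*$ singular values of $D^TY/\ell$ exceed the threshold. Weyl's inequality and (2) give $\operatorname{rank}\hat X\le r$.

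In the remaining case, we run Algorithm 1 and $2s$ rounds of Algorithm 2, and return $\hat X=Z^{2s}$. Here
$$\kappa\le\frac{6t^2}{C_0\log^2(n/\delta)}\le n^2,$$
so $s=O(\log(n/\delta))$. The number of queries is at most $1+10sm=O(t/\sqrt{C_0})$. This is at most $t$ when $C_0$ is large enough.

Let $\mu'=\mu+\delta\mu/2$. We claim that $f_\mu(\hat X)\le\min f_{\mu'}$. If $\rho_1(\mu')\le\lambda$, then $\min f_{\mu'}=0=f_\mu(Z^0)$, and the claim follows by monotonicity. Otherwise, Lemma 2.1(b,c) gives
$$\min f_{\mu'}-\min f_\mu\ge\rho_1(\mu)-\rho_1(\mu')\ge\frac{\delta\mu\|B\|^2}{4\beta^2}=\frac{3\delta\|B\|^2}{4\kappa^2\nu}.$$
Since $(3/5)^{2s}\le2^{-s}\le\delta/(32r\kappa^3)$, this is at least the error bound of Theorem 2.7. The claim follows.

Consequently, for every $X$,
$$F(\hat X)\le F(X)+\mu\|X-X^0\|_F^2+\tfrac{\delta\mu}2\|X\|_F^2\le F(X)+2\mu\big(\|X-X^0\|_F^2+\delta\|X^0\|_F^2\big).\qquad∎$$

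**Proof of Corollary 2.9.** Take $X^0=0$. If $B=0$, return $0$. Otherwise we search for a suitable penalty.

To test a value $\tau>0$, put $T=H_{2\nu}-BB^T/\tau$, draw a fresh $\Omega$, and let $\mathcal Q_\tau$ be the column space of $\psi(T)^s\Omega$. Call $\tau$ *low* if $\dim\mathcal Q_\tau=r$ and $x^TTx\le\nu|x|^2$ on $\mathcal Q_\tau$. A test takes $sm+1$ queries.

Suppose that $T$ has at least $r$ eigenvalues that are at most $-\nu$, and that (7) holds. For $x=\psi(T)^s\Omega c$ we have $|x|\ge3^s|\Omega_1c|$. The component of $x$ along the nonnegative eigenvalues has norm at most $\chi|\Omega_1c|$. Hence $x^TTx\le\beta\chi^29^{-s}|x|^2\le\nu|x|^2$, and $\tau$ is low. So, on the event (7), if $\tau$ is not low, then $H_\mu-BB^T/\tau$ has fewer than $r$ negative eigenvalues. This conclusion also holds trivially at $\tau=\|B\|^2/\mu$.

Let $\varepsilon=\mu\|B\|^2/(18\beta^2)$. Bisect $[0,\|B\|^2/\mu]$, moving the left endpoint when the midpoint is low and the right endpoint otherwise. After $O(\log(r\kappa))$ tests, the endpoints satisfy $\tau_+-\tau_-\le\varepsilon/r$. We divide the failure probability $\delta$ equally among these tests and the next step.

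Theorem 2.7 used (2) only through Lemma 2.1(a). It therefore applies with $(H_\mu,\beta,\tau_+)$ in place of $(H,\ell,\lambda)$. After $O(\log(r\kappa))$ rounds it gives a matrix $Z$ of rank at most $r$ that is $\varepsilon$-optimal for ridge $2\mu$ and penalty $\tau_+$.

Let $\mathcal A$ be the sum of the column space of $Z$ and $\mathcal Q_{\tau_-}$, where $\mathcal Q_0=\{0\}$. Form $A$ and $M_{\mathcal A}$ with $\alpha=\nu$, and let $\theta_1\ge\theta_2\ge\dots$ be the eigenvalues of $M_{\mathcal A}$. By Lemma 2.1(b), this matrix increases when the subspace grows or the ridge decreases. Hence
$$\theta_r\ge\tau_-,\qquad\sum_{i\le r}(\theta_i-\tau_+)_+\ge\sum_{i\le r}(\rho_i(2\mu)-\tau_+)-\varepsilon.$$
Together with Lemma 2.1(c), this gives
$$\sum_{i\le r}\theta_i\ge r\tau_-+\sum_{i\le r}(\theta_i-\tau_+)_+\ge\sum_{i\le r}\rho_i(2\mu)-2\varepsilon\ge\sum_{i\le r}\rho_i(3\mu).$$
Let $\hat X$ be $A$ times the best rank-$r$ approximation of $A^TB$. Then
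$$g(\hat X)\le\|Y\|_F^2-\sum_{i\le r}\theta_i\le\|Y\|_F^2-\sum_{i\le r}\rho_i(3\mu).$$
The last expression is the minimum of $g(X)+3\mu\|X\|_F^2$ over matrices of rank at most $r$. ∎

## C Proofs for Subsection 2.3

**Proof of Theorem 2.10.** For $I\preceq H\preceq8I$, take $L=16$ and
$$D=\begin{pmatrix}H^{1/2}\\0\end{pmatrix},\qquad Y=\begin{pmatrix}H^{-1/2}\\(I-H^{-1})^{1/2}\end{pmatrix},\qquad g(X)=n-2\operatorname{tr}X+\operatorname{tr}(X^THX). \tag{12}$$
The answer to a query $X$ is determined by $HX$. We use two facts.

(i) Suppose exactly one eigenvalue $\rho$ of $H^{-1}$ exceeds $\lambda$, with unit eigenvector $x$. By Lemma 2.1(b), $X^*=\rho xx^T$ is a minimizer, $\|X^*\|_F\le1$, and $F(0)-F(X^*)=\rho-\lambda$.

(ii) If $x^THx\ge|x|^2/\lambda$ on the column space of $\hat X$, then $F(\hat X)\ge F(0)$. Indeed, each nonzero singular value $\sigma$ of $\hat X$ contributes at least $\sigma^2/\lambda-2\sigma+\lambda\ge0$ to $F(\hat X)-F(0)$.

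*Part (b).* Take $\lambda=2/3$ and run the method on $H=2I$. Choose a unit vector $u$ orthogonal to the columns of all queries and of the output. The run on $H=2I-uu^T$ is identical. By (i) and (ii), its error is at least $1/3$.

*Part (a): the instance.* We use the spiked model of [18]. Let $G$ be symmetric, with independent centered Gaussian entries on and above the diagonal, of variances $2/n$ and $1/n$ respectively. Let $u\sim N(0,I_n)$ be independent of $G$. Set
$$\eta=\frac{\log n}{60t},\quad\theta=1+2\eta,\quad K=G+\frac\theta nuu^T,\quad H=5I-K,\quad\lambda=\frac1{3-\eta^2/4}.$$
All limits below are as $n\to\infty$, uniformly in the permitted $r$ and $t$. Note that $\eta\le1/60$ and $n^{-1/3}=o(\eta^2)$.

With probability tending to one,
$$\big||u|^2/n-1\big|\le n^{-1/3},\qquad\|G\|\le2+n^{-1/3},\qquad\lambda_{\max}(K)\ge2+\eta^2/2. \tag{13}$$
The first bound is Gaussian concentration. The second follows from $\Pr(\|G\|>2+x)\le2e^{-nx^2/4}$ [5].

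For the third, tridiagonalize $G$ starting from $u/|u|$. The diagonal entries are distributed as $N(0,2/n)$, and the $i$-th off-diagonal entry as $\chi_{n-i}/\sqrt n$ [7]. Let $h=\lfloor\sqrt n\rfloor$. With probability tending to one, the first $h$ entries of each kind are within $n^{-1/3}$ of $0$ and $1$ respectively. The spike adds at least $\vartheta=1+\eta$ to the first diagonal entry. The vector $(1,\vartheta^{-1},\dots,\vartheta^{-(h-1)},0,\dots,0)$ then has Rayleigh quotient at least
$$\vartheta+\vartheta^{-1}-\vartheta^{-h}-3n^{-1/3}\ge2+\eta^2/2.$$

On the event (13) we have $I\preceq H\preceq8I$. By interlacing, fact (i) applies, and it gives $F(0)-F(X^*)\ge\eta^2/36$. Outside this event, we still answer queries by the formula for $g$ in (12), and extend the method arbitrarily to such answers.

*The queries do not find $u$.* Fix the random seed, and count the output as query $t+1$. Let $P_j$ be the projector onto the span of the columns of the first $j$ queries. We may reveal all of $KP_j$ to the method. This is equivalent to revealing
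$$\pi_j(K)=K-(I-P_j)K(I-P_j).$$
The maps $\pi_j$ are increasing orthogonal projections on the space of symmetric matrices, and each is determined by the earlier answers. In that space, $\sqrt{n/2}\,G$ is a standard Gaussian vector.

Put $U=\theta uu^T/\sqrt{2n}$. Given $u$ and the earlier answers, the increment $(\pi_j-\pi_{j-1})(\sqrt{n/2}\,K)$ is a standard Gaussian vector on the range of $\pi_j-\pi_{j-1}$, shifted by $(\pi_j-\pi_{j-1})(U)$. So, given $u$, the first $j$ answers have density $\exp(\zeta_j+V_j/2)$ relative to their law when $K=G$, where
$$V_j=\|\pi_j(U)\|_F^2\le\frac{\theta^2|u|^2}n|P_ju|^2,\qquad\zeta_j=\big\langle\pi_j(U),\sqrt{n/2}\,K-U\big\rangle.$$
For the same reason, $\exp(\tau\zeta_j-\tau^2V_j/2)$ has mean one under the spiked law, for every real $\tau$.

Let $y=\sqrt{2\log n}$, $z_0=0$, and
$$z_{j+1}=(1+3\eta)z_j+y+\sqrt{r(t+1)}.$$
Fix $j\le t$ and put $\sigma=(1+3\eta)z_j$. Let $\mathcal E_j$ be the event that the first bound in (13) holds, $|P_ju|\le z_j$, and $|P_{j+1}u|>z_{j+1}$.

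On $\mathcal E_j$ we have $V_j\le\sigma^2$. Markov's inequality with $\tau=y/\sigma$ gives
$$\Pr(\zeta_j>y\sigma,\ V_j\le\sigma^2)\le e^{-y^2/2},$$
and this is trivial when $\sigma=0$. On the rest of $\mathcal E_j$, the density is at most $e^{y\sigma+\sigma^2/2}$. When $K=G$, the projector $P_{j+1}$ is independent of $u$ and has rank at most $r(t+1)$. Under that law, Gaussian concentration bounds the probability of $|P_{j+1}u|>z_{j+1}$ by $e^{-(y+\sigma)^2/2}$. Therefore
$$\Pr(\mathcal E_j)\le e^{-y^2/2}+e^{y\sigma+\sigma^2/2}\,e^{-(y+\sigma)^2/2}=2/n.$$

We sum over $j$ and use $(1+3\eta)^t\le n^{1/20}$. With probability tending to one,
$$|P_{t+1}u|^2\le z_{t+1}^2=O(t^3rn^{1/10})=o(n\eta^2),$$
because $t^5rn^{1/10}\le n^{14/15}$.

*Conclusion.* On this event and (13), every $x$ in the column space of $\hat X$ satisfies $x^TKx\le(2+\eta^2/4)|x|^2$. By (ii), $F(\hat X)\ge F(0)$, so
$$F(\hat X)-F(X^*)\ge\eta^2/36\ge c_0L\|X^*\|_F^2\log^2n/t^2.$$
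This holds with probability tending to one over both the instance and the seed. Hence, for $n\ge n_0$, there is a fixed instance satisfying (13) on which it holds with probability at least $\frac12$. ∎
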